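# On the Memory Needed to Remove Relaxation from Smooth Block-iterative Algorithms for Emission Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

RAMLA stores one image and reaches the maximum likelihood solution by letting its relaxation parameters vanish. We determine how much memory is needed to do without this device. We consider arbitrary smooth algorithms that read $N$ subsets of the data in cyclic order and deliver an image at every subiteration. The data are positive real vectors whose maximizer is positive. For every system matrix of full column rank, we find the exact least memory with which a stationary algorithm can converge locally at a linear rate. It is determined by the images that are invisible to consecutive subsets. When each subset determines the image and an iteration is one pass, it averages $2(1-1/N)$ images. Below the threshold we also treat time-varying algorithms that are uniformly smooth, have a smooth limit cycle and forget perturbations. For almost all such data, their states and images cannot converge at rate $O(k^{-1-\delta})$ for any $\delta>0$. RAMLA with a suitable harmonic rule attains $O(1/k)$.

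## 1. Introduction

### 1.1. Relaxation in statistical reconstruction

Block-iterative algorithms for emission tomography update the image after reading only part of the data. With noisy data the parts disagree, and OS-EM [8] in general misses the maximum likelihood image. RAMLA [3] and its relatives [2] repair this with a diminishing stepsize. Helou Neto and De Pierro [6] proved that RAMLA converges without any a priori assumption on its iterates, and they proposed stepsizes of the form $\lambda_0/(\alpha k+1)$.

They also observed that block-iterative methods seem to need either vanishing steps or a gradual return to a non-incremental method. Extra storage is a third option. COSEM [7], for instance, uses no relaxation but keeps about one image per subset.

This leaves two questions about how far the result of [6] can be improved. Could better designed subiterations converge faster than RAMLA with the same storage? If not, how much more storage is needed?

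### 1.2. Memory instead of relaxation

We let a subiteration be any smooth function of the current subset's data and of the numbers left by the preceding subiteration. Memory is the count of those numbers. Work space inside a subiteration is free, and so is knowledge of the system matrix. The matrix has full column rank, the order is cyclic, and every subiteration delivers an image. Except in item 3, the data range over an open set of positive vectors with positive maximizer.

1. The least memory that allows a stationary algorithm to converge locally and linearly is given exactly by formula (3) below. This holds for every matrix, every choice of subsets and every number of passes per iteration (Theorem 1).
2. With less memory, the exponent in the rate $1/k$ cannot be improved, for almost all data. This covers time-varying algorithms that are uniformly smooth, have a smooth limit cycle and forget perturbations. The error is measured on all stored states and images (Theorem 2). RAMLA attains the exponent when $\alpha$ is small enough (Proposition 4).
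3. When each subset determines the image, an EM algorithm with no stepsize has the least memory for one pass per iteration. It converges from every positive start, for all positive data (Theorem 3).
4. For large generic subsets and stationary one-pass algorithms, nearly the same lower bound holds for the peak memory even if only one image per pass is required (Theorem 4).

### 1.3. Earlier lower bounds

Rate lower bounds are known for the incremental gradient iteration [5], [16], but they concern that particular update.

The closest results on memory are those on minimal lifting, due to Ryu [15], Malitsky and Tam [11], and Morin, Banert and Giselsson [12]. They count whole vectors kept between iterations, for methods built from fixed linear combinations of resolvent or forward evaluations. Sundararajan, Van Scoy and Lessard [17] show that linear time-invariant distributed gradient methods need more than one vector per agent, and they note that this explains the need for diminishing steps. Our algorithms may be nonlinear, time-varying and designed for a single matrix. We count scalars at every subiteration, and the answer depends on the scanner geometry.

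Counting smooth real messages by ranks of derivatives goes back to Abelson [1]. The factor $2(1-1/N)$ is familiar from ring all-reduce [14]; see [19] for bounds on that one-shot summation problem when coding is allowed. Our upper bound uses a basis with short cyclic supports, as in the theory of tail-biting trellises [9].

### 1.4. Organization of the paper

Section 2 states the problem and defines the threshold. Section 3 describes the class of algorithms and three of its members. Section 4 evaluates the threshold in examples. The theorems are proved in section 5, and section 6 discusses their scope.

## 2. The optimization problem

Let $A\in\mathbb R_+^{m\times n}$ have rank $n$ and no zero row, and put $s_j=\sum_i a_{ij}$. The rows are partitioned into subsets $\mathcal N_1,\dots,\mathcal N_N$, with $N\ge2$. We write $A_l$ and $b_{[l]}$ for the corresponding parts of $A$ and of a vector $b\in\mathbb R^m$. Subset indices are taken modulo $N$.

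The Poisson model [18] leads to

$$\max_{x\ge0}\ L(x)=\sum_{l=1}^N L_l(x),\qquad L_l(x)=\sum_{i\in\mathcal N_l}\{b_i\log (Ax)_i-(Ax)_i\}.\tag{1}$$

We treat the data as real variables. For $b>0$ the function $L$ is strictly concave and has a unique maximizer $x^*(b)$. Call $b$ *regular* if $b>0$ and $x^*(b)>0$. For example, $b=Ax$ is regular whenever $x>0$.

For regular data, $\nabla L(x^*)=0$ and $H=-\nabla^2L(x^*)$ is positive definite. By the implicit function theorem, the regular data form an open set on which $x^*$ is $C^\infty$, with

$$\frac{\partial x^*}{\partial b}=H^{-1}A^T\operatorname{diag}\{1/(Ax^*)_i\}.\tag{2}$$

A *ghost* of some subsets is a signed image whose projections on those subsets vanish. For $1\le i\le N-1$ define

$$K_l^i=\ker A_l\cap\ker A_{l-1}\cap\dots\cap\ker A_{l-i+1},\qquad G_i=\sum_{l=1}^N K_l^i,\qquad g_i=\dim G_i .$$

Thus $G_i$ is spanned by the ghosts of $i$ consecutive subsets, and $G_1\supseteq\dots\supseteq G_{N-1}$. For an integer $p\ge1$, the threshold is

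$$M_p=p\,(Nn-g_{N-1})+\sum_{i=1}^{N-2}(n-g_i).\tag{3}$$

Let $V_l=\bigcap_{s\ne l}\ker A_s$ be the space of images seen only by subset $l$. Suppose $\sum_l v_l=0$ with $v_l\in V_l$. Applying $A_l$ gives $A_lv_l=0$, so $Av_l=0$ and $v_l=0$. Hence

$$G_{N-1}=V_1\oplus\dots\oplus V_N.\tag{4}$$

## 3. The algorithms

### 3.1. The general scheme

An iteration consists of $p$ passes through the data, that is, of $Q=pN$ subiterations. For $t=1,\dots,Q$,

$$\begin{aligned}z^{(k,t)}&=T_{k,t}\big(z^{(k,t-1)},b_{[t]}\big),\\ x^{(k,t)}&=R_{k,t}\big(z^{(k,t-1)},b_{[t]}\big),\end{aligned}\qquad z^{(k+1,0)}=z^{(k,Q)}.\tag{5}$$

Here $z^{(k,t)}\in\mathbb R^{d_t}$ is the *state*, with $d_0=d_Q$, and $x^{(k,t)}\in\mathbb R^n$ is the image delivered. The maps may depend on $A$ in any way. The state need not contain an image. The *total memory* is $M=\sum_{t=1}^Qd_t$, and the *mean memory* is $M/Q$.

The algorithm is *stationary* if the maps do not depend on $k$. A stationary algorithm *converges linearly near* a regular $\bar b$ if the following two conditions hold.

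**(a)** For the data $\bar b$ it has a cycle of states $\zeta_0,\dots,\zeta_Q=\zeta_0$. The maps $T_t,R_t$ are $C^1$ near $(\zeta_{t-1},\bar b_{[t]})$, and the Jacobian of one iteration at $\zeta_0$ has spectral radius less than one.

The cycle then attracts all nearby states geometrically. By the implicit function theorem, it continues to a $C^1$ family of attracting cycles $\zeta_t(b)$.

**(b)** For all $t$ and all $b$ near $\bar b$, we have $R_t(\zeta_{t-1}(b),b_{[t]})=x^*(b)$.

### 3.2. RAMLA

In RAMLA the state is the image, $p=1$, and

$$x^{(k,l)}=x^{(k,l-1)}+\lambda_kD\big(x^{(k,l-1)}\big)\nabla L_l\big(x^{(k,l-1)}\big),\qquad D(x)=\operatorname{diag}\{Nx_j/s_j\}.$$

We use the harmonic rule

$$\lambda_k=\frac{\lambda_0}{\alpha k+1},\qquad \alpha>0,\qquad 0<\lambda_0<\min_{j,l}\frac{s_j}{N\sum_{i\in\mathcal N_l}a_{ij}}.\tag{6}$$

By [6, Theorem 1], if $L$ is strictly concave and $x^{(0)}>0$, then RAMLA with this rule converges to $x^*$.

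### 3.3. Ascent along ghosts

We now build a stationary algorithm with total memory $M_p$, defined near a regular $\bar b$ and its maximizer.

*The basis.* Start from bases of the spaces $V_l$. For $i=N-2,\dots,1$, extend the basis of $G_{i+1}$ to one of $G_i$, using ghosts of $i$ consecutive subsets. Give the new vectors level $i$. Finally, extend to a basis of $\mathbb R^n$ by vectors of level $0$.

Let $\xi_j$ be the vectors so added, $i_j$ their levels, and $\Xi$ the matrix with columns $\xi_j$. Every image has a unique expression $x=\Xi u+\sum_lv_l$ with $v_l\in V_l$.

*The reduced problem.* We have $L(x)=\sum_lL_l(\Xi u+v_l)$. Since $A_l$ is injective on $V_l$, the Hessian of $L_l$ is negative definite on that space. So near the solution, the maximizer $v_l(u,b_{[l]})$ of $L_l(\Xi u+\cdot)$ over $V_l$ is smooth. Denote the maximum by $\tilde L_l(u)$.

Each $\tilde L_l$ is concave, and it does not depend on $u_j$ if $A_l\xi_j=0$. The sum $\tilde L=\sum_l\tilde L_l$ is maximized at the coordinates $u^*$ of $x^*$. The matrix $\tilde H=-\nabla^2\tilde L(u^*)$ is a Schur complement of $H$ written in the new basis, so it is positive definite.

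*The update.* For each $j$, choose a window $I_j$ of $w_j=N-i_j\ge2$ consecutive subiterations, modulo $Q$, during which every subset with $A_l\xi_j\ne0$ is read. Fix $\tau>0$. The coordinate $u_j$ changes only at the last subiteration of its window, by the rule

$$u_j^{\rm new}=u_j^{\rm old}+\tau\sum_{t\in I_j}\partial_j\tilde L_t\big(u^{(t)}\big).\tag{7}$$

Here $u^{(t)}$ is the value of $u$ after subiteration $t$, so the last term is implicit. Coordinates whose windows end together are solved for together. By concavity the Jacobian of that system is positive definite, so its local solution is smooth.

Subiteration $t$ also resets $v_t$ to $v_t(u^{(t)},b_{[t]})$ and delivers the image $\Xi u^{(t)}+\sum_lv_l$.

*The memory.* For coordinate $j$ we store:

- $u_j$ and the partial sum in (7), after each of the first $w_j-2$ subiterations of $I_j$;
- the single number $u_j+\tau\cdot(\text{partial sum})$, after the next to last subiteration of $I_j$;
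- $u_j$ alone, at all other times.

This contributes $Q+w_j-2$ to the total. The vector $v_l$ is stored except just before subset $l$ is read, and it contributes $(Q-p)\dim V_l$. Moreover,

$$\sum_j(w_j-2)=\sum_{i=1}^{N-2}\#\{j:i_j<i\}=\sum_{i=1}^{N-2}(n-g_i).$$

By (4), the total memory is exactly $M_p$.

### 3.4. Staggered EM

Suppose that every $A_l$ has rank $n$ and that $b>0$. Partition the pixels into groups $\mathcal P_1,\dots,\mathcal P_N$, and put $e_{lj}(x)=\sum_{i\in\mathcal N_l}a_{ij}b_i/(Ax)_i$. Each pixel has a value $x_j$ and an accumulator $c_j$. Subiteration $l$ has two steps.

1. With the other pixels fixed, choose $(x_j)_{j\in\mathcal P_l}>0$ to maximize
$$\phi(x)=\sum_{j\in\mathcal P_l}(c_j\log x_j-s_jx_j)+\sum_{i\in\mathcal N_l}b_i\log(Ax)_i.\tag{8}$$
Deliver $x$.
2. Set $c_j=0$ for $j\in\mathcal P_l$. Add $x_je_{lj}(x)$ to $c_j$ for all other $j$.

The state after subiteration $l$ consists of $c_j$ for $j\notin\mathcal P_l$ and $x_j$ for $j\notin\mathcal P_{l+1}$. If the initial state is positive, then all states are positive and (8) always has a unique maximizer.

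Here $d_l=2n-|\mathcal P_l|-|\mathcal P_{l+1}|$, so $M=2(N-1)n$. The method combines the incremental EM of [13], [7] with updates of pixel groups, as in [4].

## 4. Comparison of memory requirements

### 4.1. Large subsets

If every subset determines the image, then all $g_i$ vanish, and the threshold for the mean memory is

$$\frac{M_p}{pN}=n\Big(1+\frac{N-2}{pN}\Big).$$

One image therefore suffices for two subsets. For three or more it does not suffice, whatever the value of $p$. Longer iterations reduce the excess exactly in proportion to $1/p$.

For $p=1$ the threshold is $2n(1-1/N)$. When $N$ divides $n$, staggered EM with equal groups stores exactly this many numbers at every subiteration.

### 4.2. Small subsets

Let each subset have $n/q$ rows, where $2\le q\le N-1$, and suppose that any $q$ consecutive subsets form a nonsingular matrix. Then $g_i=0$ for $i\ge q$.

For $l=1,\dots,q$, the space $K^{q-1}_{l+q-1}$ has dimension $n/q$, and $A_l$ is injective on it. Applying $A_q,A_{q-1},\dots,A_1$ in turn to a linear relation among these spaces shows that they are independent. Hence $g_i=n$ for $i<q$, and

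$$\frac{M_1}{N}=n\Big(2-\frac1N-\frac nm\Big).$$

With 48 subsets and three measurements per pixel, this is $79/48\approx1.65$ images.

### 4.3. Ordering

The order of the subsets can decide whether one image is enough. Take two pixels and four subsets of one row each, two equal to $(1,0)$ and two equal to $(0,1)$. If equal rows are adjacent, then $(g_1,g_2,g_3)=(2,2,0)$ and $M_p=8p$, which is one image on average. If they alternate, then $(g_1,g_2,g_3)=(2,0,0)$ and $M_p=8p+2$.

## 5. Theoretical results

We begin with the counting argument behind all our lower bounds. The index $t$ runs modulo $Q$. For $1\le i\le N-1$, let $W_t^i\subseteq\mathbb R^m$ be the space of vectors supported on subsets $t-i+1,\dots,t$. In particular, $W_t^{N-1}=\{\beta:\beta_{[t+1]}=0\}$.

**Proposition 1** *Let $X\in\mathbb R^{r\times m}$, $Z_t\in\mathbb R^{d_t\times m}$, $J_t\in\mathbb R^{d_t\times d_{t-1}}$ and $P_t\in\mathbb R^{r\times d_{t-1}}$ satisfy*

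$$J_tZ_{t-1}\beta=Z_t\beta,\qquad P_tZ_{t-1}\beta=X\beta\qquad\text{whenever }\beta_{[t]}=0.\tag{9}$$

*Suppose that*

$$\sum_{t=1}^Qd_t<\sum_{t=1}^Q\dim XW_t^{N-1}+\sum_{i=1}^{N-2}\dim\bigcap_{t=1}^QXW_t^i.\tag{10}$$

*Then there are vectors $z_t\in Z_tW_t^{N-1}$, with $z_Q=z_0\ne0$, such that $z_t=J_tz_{t-1}$ for all $t$.*

PROOF: Put

$$S_t^i=Z_tW_t^i,\qquad O_t^i=S_t^i\cap\ker P_{t+1},\qquad\kappa_i=\sum_t\dim O_t^i,\qquad y_i=\dim\bigcap_tXW_t^i.$$

By (9), $P_{t+1}$ maps $S_t^i$ onto $XW_t^i$, with kernel $O_t^i$.

Let $F_i$ be the space of families $(z_t)$, with $z_t\in S_t^i$, for which $P_{t+1}z_t$ does not depend on $t$. The common value can be any element of $\bigcap_tXW_t^i$. Therefore $\dim F_i=\kappa_i+y_i$.

For $i\le N-2$ and $z\in F_i$, define $(\Delta z)_t=J_tz_{t-1}-z_t$. We claim that $(\Delta z)_t\in O_t^{i+1}$. Write $z_{t-1}=Z_{t-1}\beta$ with $\beta\in W_{t-1}^i$. Since $i\le N-2$, both $\beta_{[t]}$ and $\beta_{[t+1]}$ vanish. So (9) gives $J_tz_{t-1}=Z_t\beta\in S_t^{i+1}$ and

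$$P_{t+1}J_tz_{t-1}=X\beta=P_tz_{t-1}=P_{t+1}z_t.$$

As $z_t\in S_t^i\subseteq S_t^{i+1}$, the claim follows.

Suppose that $\Delta$ is injective on each of $F_1,\dots,F_{N-2}$. Then $\kappa_{i+1}\ge\kappa_i+y_i$, and hence

$$\sum_td_t\ge\sum_t\dim S_t^{N-1}=\sum_t\dim XW_t^{N-1}+\kappa_{N-1}\ge\sum_t\dim XW_t^{N-1}+\sum_{i=1}^{N-2}y_i.$$

This contradicts (10). So some $F_i$ contains a nonzero $z$ with $\Delta z=0$. Every $z_t$ is a linear image of $z_0$, so $z_0\ne0$. □

**Corollary 1** *For regular $b$ and $X=\partial x^*/\partial b$, the right side of (10) equals $M_p$.*

PROOF: By (2), $XW_t^i=H^{-1}(K_t^i)^\perp$. The intersection over $t$ is $H^{-1}G_i^\perp$, which has dimension $n-g_i$. Also $\dim XW_t^{N-1}=n-\dim V_{t+1}$. Sum over $t$ and use (4). □

Next we show that the algorithm of section 3.3 attains this value.

**Proposition 2** *For every regular $\bar b$ and all sufficiently small $\tau>0$, ascent along ghosts converges linearly near $\bar b$.*

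PROOF: We have $\sum_{t\in I_j}\partial_j\tilde L_t(u^*)=\partial_j\tilde L(u^*)=0$. Thus $u\equiv u^*(b)$ gives a cycle, and all its images equal $x^*(b)$. It remains to bound the spectral radius.

Number the subiterations consecutively by $s$, and put $H_s=-\nabla^2\tilde L_s(u^*)$. In the linearized recursion, the perturbation $h_j$ of $u_j$ changes only when $s$ ends the window of $j$. At such times,

$$h_j^{(s)}-h_j^{(s-1)}=-\tau\sum_{r=0}^{w_j-1}\big(H_{s-r}h^{(s-r)}\big)_j.\tag{11}$$

The $j$th rows of the matrices in this sum add up to the $j$th row of $\tilde H$.

Suppose the Jacobian of an iteration has an eigenvalue $\theta$ with $|\theta|\ge1$. It gives a nonzero complex solution of the linearized recursion, defined for all $s\in\mathbb Z$, with $h^{(s+Q)}=\theta h^{(s)}$. The perturbation of the state is a linear function of present and past values of $h$, so $h\not\equiv0$.

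Let $a=\max_{s\le Q}|h^{(s)}|>0$. This maximum is attained for some $s$ in $1,\dots,Q$. By (11), $|h^{(s)}-h^{(0)}|\le C\tau a$ for $|s|\le Q$, with $C$ independent of $\tau$ and $\theta$. For small $\tau$ it follows that $a\le2|h^{(0)}|$.

Each coordinate is updated once during $s=1,\dots,Q$. Using (11) again,

$$\theta h^{(0)}=h^{(Q)}=(I-\tau\tilde H)h^{(0)}+O(\tau^2)|h^{(0)}|.$$

Since $\tilde H$ is positive definite, the right side is shorter than $h^{(0)}$ for small $\tau$. This contradicts $|\theta|\ge1$. □

**Theorem 1** *Let $A$ and the subsets be as in section 2, let $\bar b$ be regular, and let $p\ge1$. Among stationary algorithms (5) that converge linearly near $\bar b$, in the sense of (a) and (b), the least total memory is $M_p$.*

PROOF: Section 3.3 and Proposition 2 give an algorithm with total memory $M_p$.

Conversely, any such algorithm satisfies

$$\zeta_t(b)=T_t(\zeta_{t-1}(b),b_{[t]}),\qquad x^*(b)=R_t(\zeta_{t-1}(b),b_{[t]}).$$

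Differentiate at $\bar b$ in a direction $\beta$ with $\beta_{[t]}=0$. This gives (9) with $X=\partial x^*/\partial b$, $Z_t=\partial\zeta_t/\partial b$, $J_t=\partial_zT_t$ and $P_t=\partial_zR_t$. If $M<M_p$, then Proposition 1 and Corollary 1 show that $J_Q\cdots J_1$ has eigenvalue one, contrary to (a). □

We turn to algorithms that vary with $k$. Let $\mathcal U$ be an open set of regular data, and assume the following.

**(i)** The intended limits of the states are $C^\infty$ maps $\zeta_t:\mathcal U\to\mathbb R^{d_t}$, with $\zeta_0=\zeta_Q$.

**(ii)** The maps $T_{k,t}$ and $R_{k,t}$ are $C^\infty$ on an open set, independent of $k$, that contains $(\zeta_{t-1}(b),b_{[t]})$ for all $b\in\mathcal U$. On compact subsets of it, they and each of their derivatives are bounded uniformly in $k$.

**(iii)** For $b\in\mathcal U$, put $J_{k,t}=\partial_zT_{k,t}(\zeta_{t-1}(b),b_{[t]})$ and $\Phi_k=J_{k,Q}\cdots J_{k,1}$. For each such $b$, the products $\Phi_{k'}\cdots\Phi_k$ are bounded over $k'\ge k$, and they tend to zero as $k'\to\infty$ for every fixed $k$.

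When the state is the image, (i) holds with $\zeta_t=x^*$. Condition (iii) says that, to first order, perturbations of the state stay bounded and are eventually forgotten. It plays the part of $\sum\lambda_k=\infty$.

The error of a run is

$$\varepsilon_k=\max_{1\le t\le Q}\big(|z^{(k,t)}-\zeta_t(b)|+|x^{(k,t)}-x^*(b)|\big).$$

To use Proposition 1, we must pass from small errors to small derivatives.

**Proposition 3** *Let $f_k$ be $C^\infty$ maps from $\mathcal U$ to a fixed Euclidean space, with the derivatives of each order locally bounded uniformly in $k$. Suppose that, for some $C,\delta>0$, we have $|f_k|\le Ck^{-1-\delta}$ for all $k\ge1$ on a measurable set $\mathcal E\subseteq\mathcal U$. Then $\sum_k\|f_k'(b)\|<\infty$ at every Lebesgue density point $b\in\mathcal U$ of $\mathcal E$.*

PROOF: We use a standard inequality of Remez type. If $\pi$ is a polynomial of degree less than $q$, and $E$ fills at least half of the unit ball, then $|\nabla\pi(0)|\le C_q\sup_E|\pi|$. Indeed, otherwise there would be polynomials of unit coefficient norm whose suprema on such sets tend to zero. A subsequence would converge to a nonzero polynomial vanishing on a set of positive measure, which is impossible.

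For small $\rho$, the set $\mathcal E$ fills half of the ball of radius $\rho$ about $b$. Apply the rescaled inequality to the Taylor polynomials of degree $q-1$ of the components of $f_k$. This gives

$$\|f_k'(b)\|\le C'\,(k^{-1-\delta}+\rho^q)/\rho,$$

with $C'$ independent of $k$ and $\rho$. For large $k$ take $\rho=k^{-(1+\delta)/q}$. The bound becomes $O(k^{-(1+\delta)(1-1/q)})$, which is summable if $q$ was chosen large enough. □

**Theorem 2** *Let an algorithm (5) satisfy **(i)–(iii)** and have total memory $M<M_p$. Then, for almost every $b\in\mathcal U$, there is no initial state and no $\delta>0$ for which $\varepsilon_k=O(k^{-1-\delta})$.*

PROOF: Define the residual

$$f_k(b)=\Big(T_{k,t}(\zeta_{t-1}(b),b_{[t]})-\zeta_t(b),\ \ R_{k,t}(\zeta_{t-1}(b),b_{[t]})-x^*(b)\Big)_{t=1}^Q.$$

If a run for $b$ has $\varepsilon_k=O(k^{-1-\delta})$, then (ii) gives $f_k(b)=O(k^{-1-\delta})$. Hence $b$ belongs to one of the relatively closed sets

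$$\mathcal E_j=\{b\in\mathcal U:|f_k(b)|\le jk^{-1-1/j}\text{ for all }k\ge1\},\qquad j=1,2,\dots$$

It suffices to show that each of them has measure zero.

Suppose one does not, and let $b$ be one of its points of density. By Proposition 3, $\eta_k=\|f_k'(b)\|$ is summable. At this $b$, put $X=\partial x^*/\partial b$, $Z_t=\partial\zeta_t/\partial b$ and $P_{k,t}=\partial_zR_{k,t}$. For $\beta_{[t]}=0$,

$$J_{k,t}Z_{t-1}\beta=Z_t\beta+O(\eta_k)|\beta|,\qquad P_{k,t}Z_{t-1}\beta=X\beta+O(\eta_k)|\beta|.\tag{12}$$

By (ii), the matrices $(J_{k,t},P_{k,t})_t$ converge along a subsequence. Their limits $(J_t,P_t)_t$ satisfy (9). Take the vectors $z_t$ given by Proposition 1 and Corollary 1.

Each $z_{t-1}$ has the form $Z_{t-1}\beta$ with $\beta_{[t]}=0$, and then $z_t=Z_t\beta$. So (12) gives $J_{k,t}z_{t-1}=z_t+O(\eta_k)$ along the whole sequence. Consequently $\Phi_kz_0=z_0+O(\eta_k)$. Telescoping and using the bound in (iii), we get

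$$|\Phi_{k'}\cdots\Phi_kz_0-z_0|\le C\sum_{i\ge k}\eta_i .$$

Fix $k$ so large that the right side is less than $|z_0|/2$. Letting $k'\to\infty$ then contradicts (iii). □

The exponent in Theorem 2 is attained by the rule of [6]. The argument is the usual one for harmonic steps; compare [5].

**Proposition 4** *RAMLA with rule (6) satisfies **(i)–(iii)** on the set of regular data. Let $b$ be regular, and let $\mu>0$ be the least eigenvalue of $D(x^*)H$. If $\alpha<\lambda_0\mu$, then $\varepsilon_k=O(1/k)$ from every positive start.*

PROOF: Conditions (i) and (ii) are clear, with $\zeta_t=x^*$. Use the norm $\|v\|^2=v^TD(x^*)^{-1}v$, for which $D(x^*)H$ is self-adjoint. Since $\nabla L(x^*)=0$,

$$\Phi_k=I-\lambda_kD(x^*)H+O(\lambda_k^2).$$

Thus $\|\Phi_k\|\le1-\mu\lambda_k/2$ for large $k$, and (iii) follows.

Put $h_k=x^{(k)}-x^*$, which tends to zero by [6]. Expanding one iteration gives

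$$h_{k+1}=(I-\lambda_kD(x^*)H)h_k+O(\lambda_k\|h_k\|^2+\lambda_k^2).$$

Choose $c$ with $1<c<\lambda_0\mu/\alpha$. For large $k$ we get $\|h_{k+1}\|\le(1-c/k)\|h_k\|+C/k^2$. If $K(c-1)\ge C$, this inequality carries $\|h_k\|\le K/k$ to $\|h_{k+1}\|\le K/(k+1)$. So $h_k=O(1/k)$. The subiterates are within $O(\lambda_k)$ of $x^{(k)}$. □

**Corollary 2** *Let $N\ge3$, and suppose that any $N-2$ consecutive subsets together have rank $n$. Then, for every $p$, no stationary algorithm with mean memory at most $n$ converges linearly near any regular data. Among algorithms with that memory satisfying **(i)–(iii)**, the exponent attained in Proposition 4 is optimal for almost all data.*

PROOF: Here $g_{N-2}=g_{N-1}=0$, so $M_p\ge pNn+n$. Apply Theorems 1 and 2. □

For large subsets, the least memory is compatible with global convergence, even when the maximizer has zero pixels.

**Theorem 3** *Let every $A_l$ have rank $n$. Staggered EM has total memory $M_1$. For every $b>0$ and every positive initial state, its images converge to $x^*(b)$. It converges linearly near every regular $b$.*

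PROOF: The memory was counted in section 3.4. As in [13], [7], consider

$$\Psi(C,x)=\sum_{i,j:\,a_{ij}>0}\Big\{C_{ij}\log\frac{C_{ij}}{a_{ij}x_j}-C_{ij}+a_{ij}x_j\Big\}\ge0,\qquad \sum_jC_{ij}=b_i .$$

For fixed $x$, the minimizing $i$th row is $C_{ij}=b_ia_{ij}x_j/(Ax)_i$, and $\min_C\Psi=\text{const}-L(x)$.

For the analysis, assign this value to the rows in $\mathcal N_l$ at each subiteration $l$, and retain the discarded pixel values. From the second pass on, the accumulators in (8) are $c_j=\sum_{i\notin\mathcal N_l}C_{ij}$. Minimizing $\Psi$ over the rows in $\mathcal N_l$ leaves $\text{const}-\phi$ as a function of the pixels in $\mathcal P_l$. So subiteration $l$ minimizes $\Psi$ exactly over those rows and pixels jointly.

It follows that $\Psi$ does not increase. The images therefore stay in a superlevel set of $L$, which is compact and convex and on which $Ax>0$. Since $A_l$ has rank $n$, the functions $\phi$ are uniformly strongly concave there. Each subiteration thus lowers $\Psi$ by at least a fixed multiple of $|x^{\rm new}-x^{\rm old}|^2$, and these differences tend to zero.

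We finish the global argument as in [10]. For $j\in\mathcal P_l$, stationarity in (8) reads

$$s_jx_j^{\rm new}=x_j^{\rm old}\sum_{t\ne l}e_{tj}+x_j^{\rm new}e_{lj},\tag{13}$$

where $e_{tj}$ is evaluated at the latest image delivered for subset $t$. Since $\partial_jL=\sum_te_{tj}-s_j$, every cluster point satisfies $x_j\partial_jL(x)=0$ for all $j$. By strict concavity there is at most one such point for each support. There are thus finitely many cluster points, and as the differences vanish, the images converge to some $\bar x$.

Suppose $\bar x_j=0$ and $\partial_jL(\bar x)>0$. Then eventually $\sum_te_{tj}>s_j$, and (13) forces $x_j^{\rm new}>x_j^{\rm old}>0$. This is incompatible with $x_j\to0$. So $\bar x$ satisfies the Karush–Kuhn–Tucker conditions, and $\bar x=x^*$.

Now let $b$ be regular. The second variation of $\Psi$ at its minimizer is

$$\sum_{i,j}C_{ij}\big(\delta C_{ij}/C_{ij}-\delta x_j/x_j\big)^2.$$

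If it vanishes, the constraints $\sum_j\delta C_{ij}=0$ give $A\,\delta x=0$, so $\delta x=0$ and $\delta C=0$. It therefore defines an inner product on the tangent space.

In this inner product, each linearized subiteration is the orthogonal projection onto the complement of its block of variables. The blocks span the tangent space, so the product of the $N$ projections has norm less than one. Finally, the pair $(C,x)$ after one pass is a smooth function of the initial state, and each later state is a linear function of the current pair. This proves (a), and global convergence gives (b). □

Our last result shows that, for large generic subsets, the requirement of an image at every subiteration accounts for almost none of the memory. Write $a_i$ for the rows of $A$. Call a subset *rich* if no nonzero quadratic form of rank at most four vanishes at all its rows.

A subset with $m_l\ge4n$ rows is rich for almost every $A$. Indeed, the normalized forms of rank at most four make up a semialgebraic set of dimension at most $4n-1$. So the matrices $A_l$ that are not rich form a set of dimension at most $4n-1+m_l(n-1)<m_ln$.

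**Theorem 4** *Let all subsets be rich. Consider a stationary algorithm with $p=1$ that satisfies (a) at a regular $\bar b$, and satisfies (b) at least for $t=N$. Then*

$$\max_td_t\ge2(n-1)(1-1/N).$$

PROOF: We may assume that $n\ge2$ and that all $d_t\le2n-2$. Fix $l<N$ and $b$ near $\bar b$, and use the notation of the proof of Theorem 1 at $b$. Let $B_l$ be the derivative of $T_l$ with respect to $b_{[l]}$, evaluated at $(\zeta_{l-1}(b),b_{[l]})$.

Let $\beta$ be supported on subset $l$, with $B_l\beta_{[l]}=0$. Then $Z_t\beta=J_tZ_{t-1}\beta$ for all $t$. As one is not an eigenvalue of the cycle, all $Z_t\beta$ vanish, and so $X\beta=P_NZ_{N-1}\beta=0$. By (2), the row space of $B_l$ therefore contains

$$E(x)=\big\{(a_i\cdot u/a_i\cdot x)_{i\in\mathcal N_l}:u\in\mathbb R^n\big\},\qquad x=x^*(b).$$

Now let $b'$ near $\bar b$ give the same pair $(\zeta_{l-1},b_{[l]})$, and put $x'=x^*(b')$. The matrix $B_l$ is the same for $b$ and $b'$, so

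$$\dim\big(E(x)+E(x')\big)\le d_l\le2n-2.\tag{14}$$

A pair $(u,u')$ represents zero in $E(x)+E(x')$ exactly when the form

$$(a\cdot u)(a\cdot x')+(a\cdot u')(a\cdot x)$$

vanishes at all rows $a=a_i$ of the subset. By richness it then vanishes identically. If $x$ and $x'$ were not parallel, this would force $(u,u')$ to be a multiple of $(x,-x')$. The dimension in (14) would then be $2n-1$. So $x$ and $x'$ are parallel.

Thus the normalized image $\psi(b)=(x_j^*/x_n^*)_{j<n}$ is constant on the fibres of $b\mapsto(\zeta_{l-1}(b),b_{[l]})$. For $l=N$ the same is true by (b).

These $N$ maps are $C^1$, so they all have locally constant rank on a dense open set. Choose $b$ in that set. By the constant rank theorem, every $\beta$ with $\beta_{[l]}=0$ and $Z_{l-1}\beta=0$ is tangent to a fibre, and hence $\psi'(b)\beta=0$. So there are matrices $P_l$ for which (9) holds with $\psi'(b)$ in place of $X$.

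A rich subset has rank $n$. By (2), $\psi'(b)$ therefore maps every $W_t^i$ onto $\mathbb R^{n-1}$. Since one is not an eigenvalue of the cycle, Proposition 1 gives $\sum_td_t\ge2(N-1)(n-1)$. □

When $N$ divides $n$, this bound is less than two numbers below the peak memory of staggered EM.

## 6. Conclusion

The convergence theorem of [6] shows that one stored image and a vanishing stepsize are enough for maximum likelihood reconstruction. Corollary 2 shows that, for sufficiently redundant data, no smooth redesign of the subiterations satisfying (i)–(iii) improves the exponent of convergence with that storage. Theorem 1 gives the exact memory at which stationary linear convergence becomes possible. It is always less than two images on average, and it depends on the scanner and on the order of the subsets only through the numbers $g_i$.

The lower bounds concern cyclic order, real data with a positive maximizer, and states that settle to a cycle. They do not cover random orders, or methods that hide information in low-order digits and recover it by unbounded amplification. The error in Theorem 2 includes every subiteration, so a selected subsequence of images may converge faster. Finally, both algorithms of least memory use implicit steps, and we make no claim about their running time or about the quality of their early images.
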